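\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\schemehead}[1]{\medskip\noindent\rule{\linewidth}{0.8pt}\\ #1\\[-2mm]\rule{\linewidth}{0.4pt}\par}
\newcommand{\schemeend}{\noindent\rule{\linewidth}{0.4pt}\par}

\title{The Expected Download Cost of Byzantine-Resistant PIR for Short Files: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the retrieval of one of $m$ files of $L$ symbols from $k$ replicated servers, with perfect privacy against any $t$ servers and resistance to $b$ wrong answers. Secret sharing does this with $L+2b+t$ downloaded symbols and reaches the asymptotic capacity at $L=k-2b-t$. We treat every $L$ up to this size for finite $m$, counting the expected download and allowing a small probability of declared failure. Over fields with at least $k$ elements, we determine up to a factor $k^{O(1)}$ the largest number of files compatible with each download cost. The converse covers nonlinear and unbalanced schemes. It follows that the optimal price of privacy is asymptotic to an explicit algebraic function $\rho\le t$, provided that $t/k$ stays away from $1$ and $k^C\le m\le 2^{o(\rho)}$ for an absolute constant $C$. For $t=o(k)$ we have $\rho\sim t\sqrt{(L+2b-1)/k}+t^2/(4k)$. If failure is forbidden, the price in the same range is $\Theta(\rho)$. Finally, for $t/k\to\tau\in(0,1)$, $b=o(k)$ and $k^C\le m\le 2^{o(k)}$, the smallest file size that approaches capacity with vanishing failure probability is $(1+o(1))(k-t)$ bits, a factor $\log_2k$ below that of Kruglik, Dau, Kiah and Wang.
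\end{abstract}

\section{Introduction}
In Private Information Retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user fetches one of $m$ files replicated on $k$ servers without revealing which one. A scheme is $t$-private if no $t$ servers learn anything about the index. It is $b$-byzantine resistant if the user obtains the right file although $b$ servers answer arbitrarily. Its rate is the file size divided by the download. Building on Sun and Jafar~\cite{SJ}, Banawan and Ulukus~\cite{BU} showed that for $2b+t<k$ the best rate is
\begin{equation}\label{cap}
\frac{k-2b}{k}\cdot\frac{1-\frac{t}{k-2b}}{1-\left(\frac{t}{k-2b}\right)^m}\;\xrightarrow[m\to\infty]{}\;1-\frac{2b+t}{k}.
\end{equation}

Their files have $(k-2b)^m$ symbols, and much work has gone into shortening the files in PIR. For $t=1$ and $b=0$, the optimal worst-case download is known for every file length~\cite{SJlength}. Tian, Sun and Chen~\cite{TSC} showed that $k-1$ symbols suffice for capacity in this case once the download is measured in expectation. For $t>1$ and $b=0$, the file size needed to attain capacity exactly is studied for linear schemes in~\cite{ZX} and for uniformly decomposable schemes in~\cite{DPKK}. The binary schemes of~\cite{transitive,RM} obtain small symbols by giving up rate.

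Our starting point is the paper of Kruglik, Dau, Kiah and Wang~\cite{KDKW}. They attain the limit in~\eqref{cap} with files of $k-2b-t$ symbols from a field of size $q\ge k$. They prove this number of symbols optimal for a class of balanced schemes as $m\to\infty$, and they leave finite $m$ open. For a shorter file of $L$ symbols, the underlying secret sharing contacts $L+2b+t$ servers. Thus even a one-symbol file costs $t$ extra symbols for privacy. We know of no earlier perfectly private scheme that substantially lowers this term when $m\ge k$.

We show that the term $t$ is not the right one for finite $m$, and we determine what replaces it. Throughout, $L\le k-2b-t$, privacy is perfect, and the download is measured in expectation. Put $\kappa=L+2b-1$. In Section~\ref{interp} we define an algebraic function $\rho=\rho(\kappa)$ that increases from $(k-\sqrt{k^2-t^2})/2$ to $t$ and satisfies
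\begin{equation}\label{law}
\rho=(1+o(1))\left(t\sqrt{\frac{\kappa}{k}}+\frac{t^2}{4k}\right)\qquad\text{for } t=o(k).
\end{equation}
With $C$ an absolute constant, our results are as follows.
\begin{itemize}
\item \textit{The optimal download.} Let $q\ge k$, and allow the user to declare failure with probability of order $1/k$. For each download cost we find the largest possible number of files up to a factor $k^{O(1)}$. If $t/k$ stays away from $1$ and $k^C\le m\le2^{o(\rho)}$, the optimal download is $\kappa+(1+o(1))\rho$ (Corollary~\ref{main}). The lower bound assumes neither linearity nor balance.
\item \textit{No failure.} If decoding must always succeed, as in~\cite{BU,KDKW}, the optimal download in the same range is $\kappa+\Theta(\rho)$. For example, with $t\le\sqrt k$, $b=0$ and $q\ge k$, a one-symbol file can be retrieved by contacting $O(\log(mk))$ servers on average (Theorem~\ref{zero}).
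\item \textit{The optimal file size in bits.} Let $t/k\to\tau\in(0,1)$, $b=o(k)$ and $k^C\le m\le2^{o(k)}$. With vanishing failure probability, files of $(1+o(1))(k-t)$ bits are necessary and sufficient to approach capacity (Corollary~\ref{size}).
\end{itemize}

Our schemes query a random set of servers with a privacy threshold below $t$. On its own this leaks the index with small probability, as in the Subset-PIR of Toledo, Danezis and Goldberg~\cite{TDG}. We cancel the leak exactly with rare decoy queries, whose probabilities come from Lagrange interpolation. The lower bound uses the dual of the same interpolation problem.

The link between bounded polynomials and perfect privacy with imperfect reconstruction is due to Bogdanov, Ishai, Viola and Williamson~\cite{BIVW}. An expression of the same order as~\eqref{law} is the error exponent of quantum search found by Buhrman, Cleve, de~Wolf and Zalka~\cite{BCWZ}, and we reuse their extrapolation argument in Theorem~\ref{zero}. Our sharp constants come from constrained equilibrium measures, a tool of Rakhmanov~\cite{Rakh} and Dragnev and Saff~\cite{DS}. For secret sharing with statistical privacy, binary shares of optimal rate were obtained in~\cite{binary}.

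\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of arrays. Logarithms are natural unless a base is shown, and implied constants are absolute. We always assume
\[
1\le t<k,\qquad L\ge1,\qquad \kappa\triangleq L+2b-1<k-t.
\]
For a signed measure $X$ on a countable set, $|X|$ is its pointwise absolute value and $\|X\|$ is the total mass of $|X|$. For signed measures on $k$-tuples, $X\equiv Y$ means that their marginals agree on every set of $t$ coordinates. This implies that their total masses agree.

\subsection{$k$-Server PIR Schemes}
The database $\mathbf x$ is an $m\times L$ array over an alphabet of size $q\ge2$, and its rows $f^{(1)},\ldots,f^{(m)}$ are the files. Server $j$ receives a query $\mathbf q_j$ from a countable set. The query determines a length $\ell_j\ge0$ and an arbitrary function mapping $\mathbf x$ to an answer $\mathbf a_j$ of $\ell_j$ symbols. The server is \emph{idle} if $\ell_j=0$. In our schemes, idle servers have the empty query $\bot$.

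A tuple of queries is \emph{$i$-good} if any two databases that differ in the $i$th file produce different answers on at least $2b+1$ servers. This is exactly the condition for $f^{(i)}$ to be decodable for every database and every choice of up to $b$ wrong answers.

\begin{definition}
A $t$-private $b$-byzantine resistant scheme with failure probability $\delta$ consists of distributions $M^1,\ldots,M^m$ on query tuples with the following properties:
\begin{enumerate}
\item (\textit{Privacy}) $M^1\equiv\cdots\equiv M^m$.
\item (\textit{Correctness}) A tuple drawn from $M^i$ is $i$-good with probability at least $1-\delta$.
\end{enumerate}
Its download cost is $\EE\sum_j\ell_j$, which by privacy does not depend on $i$. We denote by $D_\delta$ the infimum of the download cost over all such schemes.
\end{definition}

\begin{remark}
The colluding servers see which of them are idle. The byzantine servers may be chosen with knowledge of all queries. Failure depends only on the user's coins, and the user never outputs a wrong file. A tuple that is not good must still be sent, since drawing again would change $M^i$.
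\end{remark}

\subsection{An Interpolation Problem}\label{interp}
For a real parameter $s\in[0,t]$ put
\begin{equation}\label{par}
\sigma=\frac{k-\sqrt{k^2-t^2+s^2}}2,\qquad r=\sigma+s,\qquad y=k-r-\sigma,\qquad a=r+\frac{s^2y}{t^2}.
\end{equation}
Then $t^2=s^2+4\sigma(k-\sigma)$ and $y=\sqrt{k^2-t^2+s^2}-s\in[k-t,k]$. Since $1/2\le dr/ds\le1$, the value $r$ increases from $r_0=(k-\sqrt{k^2-t^2})/2$ to $t$. The product
\[
sy=\frac{s(k^2-t^2)}{\sqrt{k^2-t^2+s^2}+s}
\]
increases from $0$ to $t(k-t)$, so $a-r$ increases from $0$ to $k-t$.

We define $\rho(\kappa)$ as \emph{the value of $r$ at which $a-r=\kappa$}. At this point
\[
\rho=s+\sigma,\qquad s=t\sqrt{\kappa/y},\qquad \sigma=\frac{t^2-s^2}{4(k-\sigma)}.
\]
These formulas give~\eqref{law}. Together with $\rho\ge r_0$, they also give
\begin{equation}\label{rholow}
\rho(\kappa)\ge\max\left\{t\sqrt{\kappa/k},\;t^2/(4k)\right\}.
\end{equation}

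Next we define $\Gamma(n,r)$ for integers $1\le r\le n\le k$. If $r>t$, let $\Gamma(n,r)=\infty$. If $r_0<r\le t$, take the values~\eqref{par} that correspond to $r$, and for $n<a$ let
\begin{equation}\label{Gamma}
\Gamma(n,r)=\int_n^a\log\frac{1+h(z)}{1-h(z)}\,dz,\qquad h(z)=\frac{t}{2z-r-\sigma}\sqrt{\frac{z-a}{z-k+\sigma}}.
\end{equation}
In all other cases let $\Gamma(n,r)=0$. In particular, $\Gamma(\kappa+r,r)=0$ whenever $r\le\rho(\kappa)$.

\begin{lemma}\label{measure}
For each $s\in[0,t]$ we have $r\le a\le k-\sigma$, and there is a measure $\mu$ of mass $t$ on $[0,k]$ with the following properties.
\begin{enumerate}
\item Its density is at most $1$, equals $1$ on $(0,r)\cup(k-\sigma,k)$, and vanishes on $(r,a)$.
\item Its potential $V(z)=\int\log|z-x|\,d\mu(x)$ satisfies $V'=\log\frac{1+h}{1-h}>0$ on $(r,a)$. It is constant on $[a,k-\sigma]$ and increasing on $[k-\sigma,k]$. If $s=0$, it is decreasing on $[0,a]$.
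\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=k-\sigma$ and $u=(r+\sigma)/2\le r$. We have
\[
4z(z-r)(z-k)+t^2(z-a)=4(z-u)^2(z-\omega),
\]
because the two sides have the same coefficients of $z^3,z^2,z$ and both equal $-s^2y$ at $z=r$. Setting $z=\omega$ gives $t^2(\omega-a)=4\omega y\sigma\ge0$. The identity also gives
\begin{equation}\label{hsq}
1-h(z)^2=\frac{z(z-r)(z-k)}{(z-u)^2(z-\omega)}.
\end{equation}

Extend $h$ to the upper half-plane using the principal square root. There
\[
\arg h=-\arg(z-u)+\tfrac12\arg(z-a)-\tfrac12\arg(z-\omega)\in(-\pi,0),
\]
since $u\le a\le\omega$. Hence $G=\log\frac{1+h}{1-h}$ is analytic with $-\pi<\operatorname{Im}G<0$, and $zG(z)\to t$ at infinity. By the Nevanlinna representation and Stieltjes inversion, $G(z)=\int d\mu(x)/(z-x)$ for a measure $\mu$ of mass $t$ with density $-\operatorname{Im}G(x+i0)/\pi\in[0,1]$.

On the real line outside $[a,\omega]$, the function $h$ is real. There the density is $1$ if $|h|>1$ and $0$ if $|h|<1$. By~\eqref{hsq}, the first case occurs exactly on $(0,r)\cup(\omega,k)$. This proves the first property.

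The potential is continuous, and $V'=\operatorname{Re}G=\log|(1+h)/(1-h)|$ except at finitely many points. On $(r,a)$ we have $0<h<1$. On $(a,\omega)$ the function $h$ is purely imaginary, so $V'=0$. On $(\omega,k)$ we have $h>1$. If $s=0$, then $u=r=a$ and $h<-1$ on $(0,a)$. This proves the second property.
\end{proof}

Call a real polynomial \emph{$r$-admissible} if it has degree at most $t$ and vanishes at $0,1,\ldots,r-1$. The first part of the next lemma yields our schemes, and the second yields the lower bound.

\begin{lemma}\label{poly}
Let $1\le r\le t$ and $r\le n\le k$ be integers, and let $\Gamma=\Gamma(n,r)$.
\begin{enumerate}
\item There are reals $c_0,\ldots,c_k$ with $\sum_z|c_z|\le k^{O(1)}e^{-\Gamma}$ such that $g(n)=\sum_zc_zg(z)$ for every $r$-admissible $g$.
\item There is an $r$-admissible $W$ with $W(n)=1$ and $0\le W\le k^{O(1)}e^{\Gamma}$ on $\{0,\ldots,k\}$.
\end{enumerate}
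\end{lemma}
\begin{proof}
Apply Lemma~\ref{measure} with the parameter $s$ that corresponds to $\bar r=\max\{r,r_0\}$. Then $\Gamma=\max\{V(a)-V(n),0\}$. Moreover, $V\le V(a)$ on $[\bar r,k-\sigma]$ and $V\ge V(a)$ on $[a,k]$.

Put $F(x)=\mu([0,x])$ and $\psi(x)=\log\max\{|x|,1\}$. The function $\psi$ has total variation $2\log k$ on $[-k,k]$. As $\mu$ has density at most $1$, the integral $\int\psi(x-z)\,d\mu(z)$ differs from $V(x)$ by at most $2$. Two estimates follow for $x,x'\in[0,k]$. First,
\begin{equation}\label{lip}
V(x)-V(x')=O(\log k)\qquad\text{if }|x-x'|\le2.
\end{equation}
Second, if the counting function of a set $Z\subseteq\{0,\ldots,k\}$ differs from $F$ by $O(1)$, integration by parts gives
\begin{equation}\label{disc}
\Phi_Z(x)\triangleq\sum_{z\in Z}\psi(x-z)=V(x)+O(\log k).
\end{equation}
We take
\[
Z=\{k\}\cup\{0\le j<k:\lfloor F(j+1)\rfloor>\lfloor F(j)\rfloor\}.
\]
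This set has $t+1$ elements, its counting function is within $2$ of $F$, and it contains every integer in $[0,\bar r-1]\cup[k-\sigma,k]$.

\textit{Part 1.} If $\Gamma=0$, take $c_n=1$ and all other $c_z=0$. Otherwise $\bar r=r$ and $n<a$. Since $F(x)\le r+\max\{x-a,0\}$, all elements of $Z$ other than $0,\ldots,r-1$ lie in $[a,k]$. In particular $n\notin Z$. Interpolate $g$ on $Z$ and evaluate at $n$. The nodes $0,\ldots,r-1$ contribute nothing. By~\eqref{disc}, the coefficient of any other node $z$ satisfies
\[
|c_z|=\frac{e^{\Phi_Z(n)-\Phi_Z(z)}}{|n-z|}\le k^{O(1)}e^{V(n)-V(a)}.
\]

\textit{Part 2.} Delete from $Z$ the element $n$ if it is present, and $\lceil k-\sigma\rceil$ otherwise. On each side of $n$, group the remaining elements into consecutive pairs, starting next to $n$. Move the inner element of each pair away from $n$ until it is adjacent to its partner. If the outermost element on a side is unpaired, move it to the endpoint $0$ or $k$. The resulting set $Z'$ has $t$ elements, contains $0,\ldots,r-1$, avoids $n$, and still satisfies~\eqref{disc}. Let
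\[
W(x)=\prod_{z\in Z'}\frac{x-z}{n-z}.
\]
Its roots are endpoints or come in adjacent pairs, so $W\ge0$ on $\{0,\ldots,k\}$.

Let $x\ne n$ be an integer in $[0,k]\setminus Z'$. If $x$ was absent before the moves, it lies in $[\bar r-1,k-\sigma+1]$. If it was vacated by a move, then its outer neighbor was absent before the moves and is not $n$. In both cases $x$ is within distance $2$ of $[\bar r,k-\sigma]$. By~\eqref{lip} and~\eqref{disc},
\[
\log W(x)=\Phi_{Z'}(x)-\Phi_{Z'}(n)\le V(a)-V(n)+O(\log k).\qedhere
\]
\end{proof}

\begin{lemma}\label{growth}
Let $0<\varepsilon\le1$ and $\gamma=1-t/k$. For integers $0\le\kappa<k-t$ and $(1+\varepsilon)\rho(\kappa)\le r\le t$,
\[
\Gamma(\kappa+r,r)\ge\varepsilon^4\gamma r/50.
\]
\end{lemma}
\begin{proof}
Let $s,\sigma,y,a$ correspond to $r$, and put $\Delta=a-r$. Let $s_0$ be the parameter that corresponds to $\rho(\kappa)$. Since $dr/ds\le1$, we have $s-s_0\ge r-\rho(\kappa)\ge\varepsilon r/2$. Hence $s\ge\varepsilon r/2$ and $s_0\le(1-\varepsilon/2)s$. As $sy$ increases with $s$, we get $\kappa\le(1-\varepsilon/2)\Delta$. From $y\ge\gamma k$ and $r\ge t^2/(4k)$ we also get $\Delta=s^2y/t^2\ge\varepsilon\gamma s/8$.

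On $(r,a)$ we have $2z-r-\sigma\le2\Delta+s$ and $k-\sigma-z\le y$. Therefore
\[
h(z)\ge\frac{s}{2\Delta+s}\sqrt{\frac{a-z}{\Delta}}.
\]
The integrand in~\eqref{Gamma} is at least $2h$, so
\[
\Gamma(\kappa+r,r)\ge\frac43\left(\frac\varepsilon2\right)^{3/2}\frac{s}{2+s/\Delta}
\ge\frac43\left(\frac\varepsilon2\right)^{3/2}\frac{\varepsilon^2\gamma r}{20}\ge\frac{\varepsilon^4\gamma r}{50}.\qedhere
\]
\end{proof}

\subsection{Thinning and Decoys}
Let $X$ be a signed measure on $k$-tuples of arrays. We write $[X]_z$ for the measure obtained by keeping the entries in a uniformly random set of $z$ positions and replacing the others by $\bot$.

\begin{lemma}\label{thin}
Fix $t$ servers and values for their queries. The mass that $[X]_z$ gives to this event is a polynomial in $z$ of degree at most $t$. If all marginals of $X$ on fewer than $r$ servers vanish, this polynomial is $r$-admissible. In that case, for $r\le n\le k$,
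\[
[X]_n\equiv E\triangleq\sum_zc_z[X]_z,\qquad \|E\|\le k^{O(1)}e^{-\Gamma(n,r)}\|X\|,
\]
where the $c_z$ come from Lemma~\ref{poly} if $r\le t$ and are zero if $r>t$.
\end{lemma}
\begin{proof}
Suppose that $j$ of the $t$ fixed queries differ from $\bot$. The mass equals a value of the marginal of $X$ on these $j$ servers, multiplied by
\[
\frac{z(z-1)\cdots(z-j+1)\cdot(k-z)(k-z-1)\cdots(k-z-t+j+1)}{k(k-1)\cdots(k-t+1)}.
\]
Under the hypothesis the marginal is zero for $j<r$. For $j\ge r$ the multiplier vanishes at $0,\ldots,r-1$. Now apply Lemma~\ref{poly}.
\end{proof}

\begin{lemma}\label{decoy}
Let $R^1,\ldots,R^m$ and $R^0$ be distributions with $R^i\equiv R^0+E^i_+-E^i_-$, where $E^i_\pm$ are nonnegative measures of mass at most $\eta$. Then
\begin{equation}\label{mix}
M^\iota=\frac{R^\iota+E^\iota_-+\sum_{i\ne\iota}E^i_+}{1+\sum_i\|E^i_+\|},\qquad\iota\in[m],
\end{equation}
are distributions with $M^1\equiv\cdots\equiv M^m$. The terms other than $R^\iota$, which we call decoys, have total probability at most $m\eta$.
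\end{lemma}
\begin{proof}
The numerator is nonnegative and is equivalent under $\equiv$ to $R^0+\sum_iE^i_+$. This measure does not depend on $\iota$, and its mass is the denominator. There are $m$ decoy terms, each of mass at most $\eta$.
\end{proof}

\section{Byzantine-Resistant PIR Schemes}
In this section the alphabet is $\FF_q$. Let $\mathbf e_{(i,l)}$ be the $m\times L$ array whose only nonzero entry is a one in position $(i,l)$. Let $U$ be the uniform distribution on $k$-tuples of $m\times L$ arrays. The absolute constant $C$ is chosen large enough for Theorems~\ref{rs}, \ref{small} and~\ref{lower} simultaneously.

\subsection{Large Fields}
\schemehead{\textit{Scheme $\Pi_1$:} Reed--Solomon queries with decoys}
Let $q\ge k$, $1\le r\le t+1$ and $n=\kappa+r$. Fix distinct $\beta_1,\ldots,\beta_k\in\FF_q$. Let $P^i_r$ be the law of $(\mathbf g(\beta_1),\ldots,\mathbf g(\beta_k))$, where
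\begin{equation}\label{curve}
\mathbf g(\xi)=\sum_{p=0}^{r-2}\mathbf r^{(p)}\xi^p+\sum_{l=1}^L\mathbf e_{(i,l)}\xi^{r-2+l}
\end{equation}
and the arrays $\mathbf r^{(p)}$ are independent and uniform. Write $\sum_zc_z([P^i_r]_z-[U]_z)$ as $E^i_+-E^i_-$ by sorting its terms by sign.
\begin{itemize}
\item \textit{Query generation algorithm:} To retrieve file $\iota$, draw the queries from~\eqref{mix} with $R^i=[P^i_r]_n$.
\item \textit{Answer generation algorithm:} A server with $\mathbf q_j\ne\bot$ returns $\langle\mathbf q_j,\mathbf x\rangle$.
\item \textit{File retrieval algorithm:} If a decoy was drawn, declare failure. Otherwise recover $\langle\mathbf g(\xi),\mathbf x\rangle$ by Reed--Solomon decoding and output the coefficients of $\xi^{r-1},\ldots,\xi^{r+L-2}$.
\end{itemize}
\schemeend

\begin{theorem}\label{rs}
Scheme $\Pi_1$ is $t$-private and $b$-byzantine resistant. With $\zeta=k^Cme^{-\Gamma(n,r)}$, its failure probability is at most $\zeta$ and its download cost is at most $n+\zeta$.
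\end{theorem}
\begin{proof}
Any $r-1$ values of $\mathbf g$ are independent and uniform. Hence Lemma~\ref{thin} applies to $X=P^i_r-U$ and gives $R^i\equiv[U]_n+E^i_+-E^i_-$. Both $E^i_+$ and $E^i_-$ have mass $\eta=\sum_z|c_z|\le k^{O(1)}e^{-\Gamma(n,r)}$. Privacy follows from Lemma~\ref{decoy}.

Unless a decoy is drawn, the correct answers form a Reed--Solomon codeword of length $n$ and dimension $r+L-1=n-2b$. So $b$ errors can be corrected, and the output is $f^{(\iota)}$. Decoys have probability at most $m\eta$ and cost at most $k$ symbols.
\end{proof}

For $r=t+1$ there are no decoys, and $\Pi_1$ is the usual secret-sharing scheme with download $L+2b+t$.

\subsection{Arbitrary Fields}
Over a small field we use a random linear code known only to the user. Such a code has no exact privacy threshold, so a second interpolation is needed.

\schemehead{\textit{Scheme $\Pi_2$:} random linear queries with decoys}
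Let $q$ be any prime power and let $d\ge1$ be an integer. Put
\[
B=\Big\lceil\log_q\sum_{j\le2b}\binom kj(q-1)^j\Big\rceil,\qquad\kappa'=L+B+2d,
\]
and assume $\kappa'<k-t$. Let $1\le r\le t+1$, $n=\kappa'+r$ and $v=r+d$. For $u\ge0$, let $Q^i_u$ be the law of the tuple
\[
\mathbf q_j=\sum_{p=1}^uG_{jp}\mathbf r^{(p)}+\sum_{l=1}^LH_{jl}\mathbf e_{(i,l)},\qquad j\in[k],
\]
where all arrays $\mathbf r^{(p)}$ and scalars $G_{jp},H_{jl}$ are independent and uniform.
\begin{itemize}
\item \textit{Query generation algorithm:} Draw from~\eqref{mix}, with $R^i=[Q^i_v]_n$ and with $E^i_\pm$ the positive and negative parts of~\eqref{E2} below.
\item \textit{Answer generation algorithm:} As in $\Pi_1$.
\item \textit{File retrieval algorithm:} Declare failure if the tuple is not $\iota$-good. Otherwise output the unique value of $f^{(\iota)}$ consistent with all but at most $b$ answers.
\end{itemize}
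\schemeend

\begin{theorem}\label{small}
Scheme $\Pi_2$ is $t$-private and $b$-byzantine resistant, and each server sends at most one symbol. With $\zeta=k^Cm(q^{-d}+e^{-\Gamma(n,r)})$, its failure probability is at most $\zeta$ and its download cost is at most $n+\zeta$.
\end{theorem}
\begin{proof}
Let $\chi$ be a nontrivial additive character of $\FF_q$. Let $Y=(Y_1,\ldots,Y_k)$ be a tuple of arrays, and let $\operatorname{rk}Y$ be the dimension of their span. Under $Q^i_u$,
\[
\EE\,\chi\Big(\sum_j\langle Y_j,\mathbf q_j\rangle\Big)=
\begin{cases}(q^{-u})^{\operatorname{rk}Y}&\text{if row $i$ of every $Y_j$ is zero,}\\0&\text{otherwise.}\end{cases}
\]
Indeed, averaging over $H$ gives the condition on row $i$. Averaging over $\mathbf r^{(p)}$ gives the indicator of $\sum_jG_{jp}Y_j=0$, an event of probability $q^{-\operatorname{rk}Y}$.

Lagrange interpolation at the $r$ nodes $0$ and $q^{-u}$, $0\le u\le r-2$, gives reals $\theta_u$ such that
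\[
(q^{-v})^j=\sum_{u=0}^{r-2}\theta_u(q^{-u})^j\qquad(1\le j\le r-1).
\]
They satisfy
\[
|\theta_u|\le q^{u-v}\prod_{u'\ne u}\frac{q^{-u'}}{|q^{-u}-q^{-u'}|}\le q^{u-v}\prod_{j\ge1}\frac1{1-2^{-j}}\le4q^{u-v},
\]
because the factors with $u'>u$ are at most $1$. Thus $\sum_u|\theta_u|\le2q^{-d}$.

A nonzero $Y$ supported on fewer than $r$ servers has $1\le\operatorname{rk}Y\le r-1$. Therefore
\[
X^i=(Q^i_v-U)-\sum_u\theta_u(Q^i_u-U)
\]
has Fourier coefficient zero at every such $Y$, and also at $Y=0$. So its marginals on fewer than $r$ servers vanish, and $\|X^i\|\le6$. By Lemma~\ref{thin}, $R^i\equiv[U]_n+E^i$ with
\begin{equation}\label{E2}
E^i=\sum_u\theta_u[Q^i_u-U]_n+\sum_zc_z[X^i]_z,\qquad\|E^i\|\le4q^{-d}+k^{O(1)}e^{-\Gamma(n,r)}.
\end{equation}
Lemma~\ref{decoy} gives privacy and bounds the probability of a decoy.

It remains to bound the probability that a tuple from $R^\iota$ is not $\iota$-good. For two databases that differ in file $\iota$, the difference of the answers on the $n$ contacted servers is $Gw+Hf$ with $w\in\FF_q^v$ and $0\ne f\in\FF_q^L$. For fixed $(w,f)$ this vector is uniform, so it has weight at most $2b$ with probability at most $q^{B-n}$. The union bound gives $q^{v+L+B-n}=q^{-d}$.
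\end{proof}

\subsection{Removing the Failure Probability}
We now attach a real query to every decoy. This causes a new and smaller leak, which we cancel in the same way, and so on. We call the resulting scheme $\Pi_3$. Its download is bounded only in expectation.

\begin{theorem}\label{zero}
For every prime power $q\ge k$ and every $m$, we have $D_0\le\kappa+O(\rho(\kappa)+\log(mk))$.
\end{theorem}
\begin{proof}
Let $A\ge16$ be a large absolute constant. Put $\rho=\rho(\kappa)$, $r=\lceil A(\rho+\log(mk))\rceil$ and $n=\kappa+r$. If $r>t$, the secret-sharing scheme has download $\kappa+t+1\le n$ and we are done. So assume $r\le t$. Then~\eqref{rholow} gives $t\le k/4$ and $\kappa\le k/4$, so $n\le k/2$.

For $n\le z\le k$ let $R^i_z=[P^i_{z-\kappa}]_z$, with $P^i_{z-\kappa}$ defined by~\eqref{curve}. This distribution is supported on $i$-good tuples. By Lemma~\ref{thin} and Lemma~\ref{growth} with $\varepsilon=1$,
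\[
R^i_z\equiv[U]_z+E^i_z,\qquad\|E^i_z\|\le\eta\triangleq k^{O(1)}e^{-r/70}.
\]

Coppersmith and Rivlin~\cite{CR} proved that a polynomial of degree at most $t\le N/2$ that is bounded by $1$ at $N+1$ consecutive integers is bounded by $e^{O(1+t^2/N)}$ on the interval they span. As in~\cite{BCWZ}, we combine this with Chebyshev's bound on growth outside an interval, which costs a factor $e^{2t\sqrt{n/(k-n)}}$ between $[n,k]$ and $0$. Every $g$ of degree at most $t$ then satisfies
\[
|g(0)|\le K\max_{z\in\{n,\ldots,k\}}|g(z)|,\qquad\log K=O\big(1+t^2/k+t\sqrt{n/k}\big).
\]
By duality there are reals $d_n,\ldots,d_k$ with $\sum_z|d_z|\le K$ and $g(0)=\sum_zd_zg(z)$ for all such $g$. The first claim of Lemma~\ref{thin} now gives
\begin{equation}\label{empty}
[U]_0\equiv\sum_{z=n}^kd_z[U]_z.
\end{equation}
By~\eqref{rholow}, $\log K=O(1+\rho+\sqrt{\rho r})=O(r/\sqrt A)$. For $A$ large enough, $\alpha\triangleq2mK\eta$ is therefore at most $1/(4k)$.

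A query will be an infinite sequence of slots. Finitely many slots hold an array, and the others hold $\bot$. The server returns one inner product for each array. If $X$ is a measure on the first $j$ slots, let $X\otimes Y$ be the product measure with $Y$ in slot $j+1$. Then $X\otimes[U]_0=X$, and $Y\equiv Y'$ implies $X\otimes Y\equiv X\otimes Y'$.

Start from $F^i_1=-E^i_n$. Given signed measures $F^1_j,\ldots,F^m_j$ on $j$ slots, define
\begin{align*}
S_j&=\sum_i|F^i_j|,& T^i_{j,z}&=|d_z|S_j+d_zF^i_j\ \ge0,\\
X^i_j&=\sum_zT^i_{j,z}\otimes R^i_z,& F^i_{j+1}&=-\sum_zT^i_{j,z}\otimes E^i_z.
\end{align*}
The measure $X^i_j$ is nonnegative. It is supported on $i$-good tuples, because slot $j+1$ alone suffices for decoding. By~\eqref{empty},
\[
X^i_j\equiv J_j+F^i_j-F^i_{j+1},\qquad J_j=\sum_z|d_z|\,S_j\otimes[U]_z,
\]
where $J_j$ does not depend on $i$. We have $\|S_1\|\le m\eta$ and $\|S_{j+1}\|\le\alpha\|S_j\|$, so $\|X^i_j\|\le2K\|S_j\|\le\alpha^j$. All the series below thus converge in norm, and telescoping gives
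\[
R^i_n+\sum_{j\ge1}X^i_j\equiv[U]_n+\sum_{j\ge1}J_j.
\]
Let $M^i$ be the left side divided by its mass, which is at least $1$ and independent of $i$. This scheme is $t$-private and never fails. Its download cost is at most $n+k\sum_{j\ge1}(j+1)\alpha^j\le n+1$.
\end{proof}

\section{Lower Bound on the Download Cost}
A fixed set of $t$ servers may contain few contacted ones. However, privacy also fixes the expectation of any signed sum of functions of $t$ queries. We use the polynomial $W$ of Lemma~\ref{poly} to form such a sum that behaves like a sample of $r$ contacted servers.

\begin{theorem}\label{lower}
Let $1\le r\le t$, $n=\kappa+r$ and $0\le\delta<1$. For every alphabet and every $m$,
\[
D_\delta\ge(1-\delta)(n+1)-\frac{k^Ce^{\Gamma(n,r)}}m.
\]
\end{theorem}
\begin{proof}
Consider a scheme with download cost $D$. We may assume $D\le n+1$. Let the database be uniform, and measure information in $q$-ary symbols. For fixed queries and $S\subseteq[k]$, put $\ell(S)=\sum_{j\in S}\ell_j$ and $I_i(S)=I(f^{(i)};\mathbf a_S)$. The number $I_i(S)$ depends only on the queries to $S$. Since the files are independent,
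\begin{equation}\label{info}
\sum_{i=1}^mI_i(S)\le H(\mathbf a_S)\le\ell([k]).
\end{equation}

Draw $p$ uniformly from $[0,1]$, independently of the queries. Mark every server that is not idle, and mark each idle server independently with probability $p$. Let $\xi_j$ indicate that server $j$ is marked, and let $N=\sum_j\xi_j$. On any $t$ servers, the joint law of queries and marks does not depend on the requested file. If the queries leave exactly $n'$ servers not idle, then $N$ is conditionally uniform on $\{n',\ldots,k\}$.

Write $W(x)=\binom xrw(x)$ with $\deg w\le t-r$, and define
\[
X_i=w(N)\sum_{|S|=r}I_i(S)\prod_{j\in S}\xi_j.
\]
Expanding $w(\sum_j\xi_j)$ writes $X_i$ as a sum of terms that each involve at most $t$ servers. Hence $\EE X_i$ is the same under all of $M^1,\ldots,M^m$. Also, $X_i$ is $W(N)$ times the average of $I_i(S)$ over the $r$-sets of marked servers, and it is zero if $N<r$. So $X_i\ge0$, and~\eqref{info} gives
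\begin{equation}\label{up}
\sum_i\EE X_i\le D\,k^{O(1)}e^{\Gamma(n,r)}.
\end{equation}

We now bound $\EE X_i$ from below under $M^i$. Consider the event that the tuple is $i$-good, $\ell([k])\le n$ and $N=n$. By Markov's inequality, its probability is at least
\[
\frac1{k+1}\left(1-\delta-\frac D{n+1}\right).
\]
On this event, split the $n$ marked servers uniformly at random into sets $S,S',S''$ of sizes $r$, $2b$ and $L-1$. The tuple is $i$-good and unmarked servers are idle, so the answers of $S\cup S''$ determine $f^{(i)}$. Hence $L\le I_i(S)+\ell(S'')$. The average of $\ell(S'')$ is $(L-1)\ell([k])/n\le L-1$. So the average of $I_i(S)$ is at least $1$, and $X_i\ge W(n)=1$.

Summing over $i$ and comparing with~\eqref{up}, we obtain
\[
\frac m{k+1}\left(1-\delta-\frac D{n+1}\right)\le D\,k^{O(1)}e^{\Gamma(n,r)}.
\]
The theorem follows because $D\le n+1\le k$.
\end{proof}

In particular, for every alphabet and every $0\le\delta<1$,
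\begin{equation}\label{lb}
D_\delta\ge(1-\delta)(\kappa+\rho(\kappa))-1\qquad\text{if }m\ge k^C.
\end{equation}
If $\rho\ge1$, this is Theorem~\ref{lower} with $r=\lfloor\rho\rfloor$, for which $\Gamma=0$. If $\rho<1$, it holds because a good tuple downloads at least $L+2b=\kappa+1$ symbols: after any $2b$ nonempty answers are discarded, the rest determine the file.

\begin{corollary}\label{main}
Let $q\ge k$ be a prime power, let $L\le k-2b-t$, and put $\rho=\rho(\kappa)$.
\begin{enumerate}
\item Let $1\le r\le t$ and $n=\kappa+r$. The largest number of files $m^*$ for which $D_{1/(8k)}\le n+1/2$ satisfies
\[
\log m^*=\Gamma(n,r)+O(\log k).
\]
\item If $m\ge k^C$, $0<\delta<1$ and $0<\varepsilon\le1$, then
\[
(1-\delta)(\kappa+\rho)-1\le D_\delta\le\kappa+(1+\varepsilon)\rho+O\left(\frac{\log(mk/\delta)}{\varepsilon^4(1-t/k)}\right).
\]
\item If $t/k$ stays away from $1$ and $k^C\le m\le2^{o(\rho)}$, then
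\[
D_{1/k}=\kappa+(1+o(1))\rho\qquad\text{and}\qquad D_0=\kappa+\Theta(\rho).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{rs} allows every $m\le e^{\Gamma(n,r)}/(8k^{C+1})$, and $m=1$ is always possible. Theorem~\ref{lower} excludes $m>4k^Ce^{\Gamma(n,r)}$. This proves the first claim.

The lower bound in the second claim is~\eqref{lb}. For the upper bound, apply Theorem~\ref{rs} with
\[
r=\min\left\{t+1,\ \left\lceil(1+\varepsilon)\rho+\frac{50\log(k^Cm/\delta)}{\varepsilon^4(1-t/k)}\right\rceil\right\}.
\]
Lemma~\ref{growth} gives $\zeta\le\delta$. The third claim follows from the second with $\varepsilon\to0$ slowly, together with~\eqref{lb} and Theorem~\ref{zero}.
\end{proof}

\begin{corollary}\label{size}
Let $k\to\infty$ with $t/k\to\tau>0$, $b/k\to\beta$, $\tau+2\beta<1$ and $k^C\le m\le2^{o(k)}$.
\begin{enumerate}
\item If $L/k\to\lambda<1-\tau-2\beta$ and $\delta\to0$, then $\limsup L/D_\delta<1-\tau-2\beta$ for every alphabet.
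\item Let $q$ be a prime power, and suppose that $\beta=0$ or $q\to\infty$. For $L$ as above, $D_{1/k}=\kappa+\rho(\kappa)+o(k)$. Moreover, $D_{1/k}\le k$ for some $L=k-2b-t-o(k)$.
\end{enumerate}
In particular, for $\beta=0$ the smallest file size that approaches capacity with vanishing failure probability is $(1+o(1))(k-t)$ bits.
\end{corollary}
\begin{proof}
The formulas~\eqref{par} are homogeneous, so $\rho/k$ is a continuous function of $t/k$ and $\kappa/k$. For $\kappa<k-t$ we have $\sigma>0$ and $sy\le t(k-t)$, so $\rho>s\ge t\kappa/(k-t)$. Equivalently, $\kappa/(\kappa+\rho)<1-t/k$. Since $\kappa+\rho=a\le k$,
\[
\frac{\kappa-2b}{\kappa+\rho}<1-\frac{t+2b}k.
\]
Applying this to the limiting ratios and using~\eqref{lb} proves the first claim.

For the second, note that $2b\le B\le2b+1+\log_q\sum_{j\le2b}\binom kj$. Thus $B=2b+o(k)$ under either hypothesis. Take $d=\lceil\log_2(2k^{C+1}m)\rceil=o(k)$, so that $\kappa'=\kappa+o(k)$. For fixed $\varepsilon\in(0,1]$, use $\Pi_2$ with $r=\min\{t+1,\lceil(1+\varepsilon)\rho(\kappa')\rceil\}$. By Lemma~\ref{growth} and~\eqref{rholow}, $\Gamma(n,r)$ grows at least linearly in $k$, so $\zeta\le1/k$ for large $k$. Letting $\varepsilon\to0$ matches~\eqref{lb}. Finally, $L=k-t-B-2d-1$ and $r=t+1$ give a scheme with failure probability at most $1/k$ and download at most $k$. The statement about bits follows by taking $q=2$.
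\end{proof}

\section{Comparison}
Table~\ref{tab} compares our schemes with that of~\cite{KDKW}. The latter works for every $m$, has a fixed download, and can also recover the file from fewer servers that send longer answers. Our gains rely on a finite number of files, on measuring the download in expectation and, for $\Pi_1$ and $\Pi_2$, on a small failure probability.

\begin{table}[ht]
\centering
\caption{Perfectly $t$-private schemes, with $t/k$ bounded away from $1$. Sizes are in field symbols. The column for $\Pi_2$ assumes $t=\Theta(k)$ and $b=o(k)$.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
 & \cite{KDKW} & $\Pi_1$ & $\Pi_2$ & $\Pi_3$\\ \hline
File size $L$ & $k-2b-t$ & $\le k-2b-t$ & $\le k-t-o(k)$ & $\le k-2b-t$\\ \hline
Field & $q\ge k$ & $q\ge k$ & $q=2$ & $q\ge k$\\ \hline
Number of files & any & $k^C\le m\le2^{o(\rho)}$ & $k^C\le m\le2^{o(k)}$ & any\\ \hline
Download cost & $k$ & $\kappa+(1+o(1))\rho$ & $\kappa+\rho+o(k)$ & $\kappa+O(\rho+\log(mk))$\\ \hline
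Failure probability & $0$ & $1/k$ & $1/k$ & $0$\\ \hline
\end{tabular}
\end{table}

For a numerical example, let $t=k/2$ and $k\to\infty$ in the range of Corollary~\ref{main}. At $\kappa/k=0$, $0.1$, $0.25$ and $0.4$, secret sharing downloads $0.5k$, $0.6k$, $0.75k$ and $0.9k$ symbols. The optimal values of $D_{1/k}$ are about $0.067k$, $0.346k$, $0.610k$ and $0.848k$.

Theorem~\ref{lower} also explains the regime $m\to\infty$. For $r=t$, formula~\eqref{Gamma} becomes
\[
\Gamma(n,t)=\int_n^k\log\frac z{z-t}\,dz\le k\log2,
\]
so $D_0\ge L+2b+t-k^C2^k/m$. Secret sharing is therefore optimal in the limit, and the asymptotic capacity requires $L\ge k-2b-t$. This recovers the file-size bound of~\cite{KDKW} without the restriction to balanced schemes.

\section{Conclusion}
For files of at most $k-2b-t$ symbols over fields of size $q\ge k$, one explicit function $\Gamma$ governs the trade-off between the expected download and the number of files when a small failure probability is allowed. In the range of Corollary~\ref{main}, the price of perfect privacy is asymptotic to $\rho$, and it has the same order when failure is forbidden. We have not determined the leading constant for zero failure probability. Also open are the case $m<k^C$, the binary trade-off for $b=\Theta(k)$, and the exact cost of longer files whose length is not a multiple of $k-2b-t$.

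\end{document}
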